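# Choosing from Ratings: Greedy Is Within a Factor of Four of Minimax, and Doing Better Takes Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker sees a finite sample of ratings for each of $n$ products and chooses from a menu of lotteries or bundles. Nature chooses the rating distributions. The greedy strategy optimizes once, treating the observed averages as the true values. We prove that its worst-case regret is at most four times the minimax regret, for every menu, every rating scale and every vector of observation counts, with no additive error. We then prove that this guarantee is optimal among efficient strategies that access the menu through an optimizer. Greedy attains the factor $4$ with one query, while any factor $4-\varepsilon$ requires $e^{\Omega(n)}$ queries. When all products have many observations, the threshold moves to $\varphi^{5/2}\approx3.33$, where $\varphi$ is the golden ratio, and greedy again attains it. The main tool is a convex-order inequality showing that a prior half as large as the sampling error has a posterior mean at most a quarter as large.

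## 1 Introduction

A platform wants to feature ten restaurants, at most two from each neighborhood. Some candidates have thousands of reviews and others have one. The platform can give the average ratings to its optimizer and use the answer. Could a more elaborate procedure do much better?

Atanasov, Mallmann-Trenn and Seven [1] study the choice of a single product as a game between a decision-maker (DM) and Nature. They show that greedy has the minimax regret rate when all products have equally many observations. For unequal counts they give an upper bound and explain why their lower bound does not carry over. They also show that extra observations of one product can, in the limit, double greedy's worst-case regret, and that confidence-bound corrections can do worse than greedy.

These findings raise two questions. How much can greedy lose by ignoring the precision of its estimates? Is there a general, efficient way to lose less? We answer both, allowing arbitrary constraints on the choice.

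### 1.1 Results Overview

First, we determine the minimax regret of every instance up to a factor of four. Let $W$ be the expected largest overestimate of an option on the menu, maximized over states. Every strategy has worst-case regret at least $W/4$ (Proposition 2), and greedy has worst-case regret at most $W$ (Proposition 3).

Second, we consider strategies that may call the optimizer repeatedly, on inputs of their choice. They may shrink, perturb or resample the averages, add confidence terms to them, and adapt to earlier answers. None guarantees a factor bounded below four unless it makes exponentially many calls (Proposition 4). Hence greedy has the best guarantee of any efficient strategy in this class (Theorem 1).

Third, we bound the nonmonotonicity found in [1]. Additional observations never multiply greedy's worst-case regret by more than four (Corollary 8).

Finally, we find the corresponding threshold for large samples. It equals $\varphi^{5/2}$, where $\varphi=(1+\sqrt5)/2$, and greedy attains it too (Theorem 9).

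### 1.2 Related Work

Exact minimax-regret rules for balanced samples are due to Schlag [18], Stoye [19], and Chen and Guggenberger [4]. For unbalanced samples, Guggenberger and Huang [8] report that no general analytical solution is known and compute approximations. Joo [11] characterizes the optimal rule in the Gaussian limit. Manski and Tetenov [15] bound greedy's regret for unequal counts. Kitagawa and Tetenov [12] prove rate optimality of empirical welfare maximization in terms of VC dimension. We compare greedy with the minimax regret of the particular menu and count vector at hand.

For a single choice, Xiao et al. [20] give a lower bound in terms of the sorted counts and show that index rules are optimal up to a logarithmic factor. Di et al. [6] obtain the exact rate for Gaussian rewards and random counts. Mahdian, Mao and Wang [13] consider known additive noise. They give a $57000$-approximation to the minimax regret, and show that greedy is a constant-factor approximation when the noise is symmetric. The noise in ratings is unknown, can be skewed, and depends on the state.

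The closest precedent for Proposition 2 is the Gaussian-width lower bound of Maiti, Xu and Jamieson [14]; see also [3]. They use a Gaussian prior proportional to Gaussian noise. We borrow the idea of a prior shaped like the noise, and Section 5 transfers their computation to large samples of ratings. Priors built from an auxiliary sample also appear in learning theory [17]. The Gaussian argument does not cover small samples of bounded ratings, where Gaussian width can exceed the minimax regret by an unbounded factor. Lemma 5 is our replacement for it. Yang and Yuan [21] study the plug-in rule for linear objectives under a different criterion, local minimax risk.

Theorem 1 has the same form as the theorem of Nemhauser and Wolsey [16] that polynomially many queries cannot improve on the greedy guarantee in submodular maximization. Hazan and Koren [9] prove lower bounds for optimization oracles in online learning. Hiding a point outside a ball is a standard device in oracle lower bounds for convex bodies [2]. Here the ratings leak information about the hidden point, and the sharp constant comes from placing it just beyond what that information can locate.

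## 2 The Model

We use the game of [1] and add a constraint on the DM's choice.

### 2.1 States and Observations

There are $n$ products, indexed by $d\in D$, and $n_r\ge2$ rating levels. We rescale the levels affinely so that the lowest is $-1$ and the highest is $1$. This multiplies all regrets by the same number.

A *state* $S$ assigns a rating distribution to each product. Let $\theta\in[-1,1]^n$ be its vector of mean ratings. A state is *binary* if it uses only the ratings $\pm1$. Every vector in $[-1,1]^n$ is the mean of exactly one binary state.

Product $d$ receives $m_d\ge1$ ratings, and all ratings are independent given $S$. The counts $\mathbf m=(m_d)_{d\in D}$ are fixed. The DM sees the matrix $B$ recording how often each product received each rating. We write $Y$ for the vector of observed averages and $\xi=Y-\theta$ for the sampling error.

### 2.2 Menus and Payoff

A *menu* is a nonempty compact convex set $P$ of probability vectors on $D$. Choosing $t\in P$ pays $t\cdot\theta$. Define
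$$h(x)=\max_{t\in P}t\cdot x .$$
The function $h$ is convex and positively homogeneous. Convexity of $P$ is no restriction, since the DM may randomize.

The model of [1] is the case where $P$ is the whole simplex. To choose $k$ products subject to constraints, take the convex hull of the vectors $\mathbf 1_A/k$ over feasible sets $A$. Treatment choice from a stratified experiment is also covered. A product is then a stratum–treatment pair, and each permitted policy puts the population share of each stratum on its assigned treatment.

### 2.3 Regret

A *strategy* $\sigma$ maps $B$ to a possibly random point of $P$. Its regret in state $S$, its worst-case regret, and the minimax regret are
$$\bar\gamma(\sigma,S)=h(\theta)-\mathbb E_S[\sigma(B)\cdot\theta],\qquad \gamma(\sigma)=\sup_S\bar\gamma(\sigma,S),\qquad \gamma^*=\inf_\sigma\gamma(\sigma).$$
The infimum allows full knowledge of the menu and unlimited computation. We compare these quantities with
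$$W=\max_S\mathbb E_S\,h(\xi).$$

## 3 Strategies for the Decision Maker

The *greedy strategy* $\sigma_g$ chooses a maximizer of $t\cdot Y$ over $P$. Our results hold for every way of breaking ties.

An *oracle* for $P$ receives a query $w\in\mathbb R^n$ and returns a maximizer of $t\cdot w$ over $P$. A *black-box strategy* sees $B$ but learns about the menu only through an oracle. It may randomize, choose its queries adaptively, and compute without limit between them. For every menu and every oracle for that menu, it must output a point of the menu.

Such a strategy *guarantees factor $\rho$* if $\gamma(\sigma)\le\rho\gamma^*$ for every menu and oracle. Greedy is a black-box strategy with one query.

## 4 Results: Arbitrary Numbers of Observations

We state the main theorem and three propositions that imply it. Their proofs follow.

**Theorem 1 (Greedy is an optimal black-box strategy).**

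- For every $n$, $n_r$, $\mathbf m$ and menu $P$, we have $\gamma(\sigma_g)\le4\gamma^*$.
- For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, no black-box strategy making at most $e^{cn}$ queries guarantees factor $4-\varepsilon$. This holds on every rating scale, already with one observation per product.

In particular, the constant in the first statement is sharp.

**Proposition 2 (Regret lower bound).** Every instance satisfies $\gamma^*\ge W/4$.

**Proof idea.** Nature draws the true values as one half of a worst-case sampling error. A DM who knew these values would earn $W/2$ on average. A DM who sees only ratings can do no better than optimize the posterior mean. We show that this is dominated by one quarter of a sampling error, so the DM earns at most $W/4$.

**Proposition 3 (Regret of greedy).** Every instance satisfies $\gamma(\sigma_g)\le W$. The maximum defining $W$ is attained at a binary state.

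**Proposition 4 (Black-box lower bound).** Put $\rho_1=4$ and $\rho_m=\varphi^{5/2}$ for $m\ge2$. For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $n_r\ge2$, and give every product the same number $m\ge1$ of observations. For every black-box strategy $\sigma$ making at most $e^{cn}$ queries, there are a menu and an oracle with
$$\gamma(\sigma)\ge(1-\varepsilon)W\qquad\text{and}\qquad\gamma(\sigma)\ge(\rho_m-\varepsilon)\gamma^*>0 .$$

**Proof idea.** The menu consists of a ball and one further option. A DM who knows that option can estimate its value accurately and keep the regret near $W/\rho_m$. A black-box strategy must first find it. Nature makes it better than the ball by almost $W$, while no query based on the ratings is likely to expose it.

### 4.1 Greedy's regret

For real random variables, write $X\preceq X'$ if $\mathbb Ef(X)\le\mathbb Ef(X')$ for every convex $f$. This *convex order* is preserved by independent sums. Replacing one coordinate at a time gives the following fact. If $X$ and $X'$ are vectors with independent coordinates, then
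$$X_d\preceq X'_d\ \text{ for all }d\quad\Longrightarrow\quad\mathbb Eh(X)\le\mathbb Eh(X').\tag{1}$$

*Proof of Proposition 3.* The argument is standard. Let $t^*$ be optimal in state $S$ and let $\hat t$ be greedy's choice. Since $\hat t\cdot Y\ge t^*\cdot Y$,
$$(t^*-\hat t)\cdot\theta\le(\hat t-t^*)\cdot\xi\le h(\xi)-t^*\cdot\xi .$$
The last term has mean zero, so $\bar\gamma(\sigma_g,S)\le W$.

A variable in $[-1,1]$ is dominated in convex order by the $\pm1$ variable with the same mean. By (1), replacing a state with the binary state of the same mean does not decrease $\mathbb Eh(\xi)$. ∎

### 4.2 Regret lower bound

Let
$$Q_{\ell,r}=\tfrac12\bigl(\mathrm{Bin}(\ell,r)-\ell r\bigr).$$
In a binary state where product $d$ receives rating $1$ with probability $r$, the error $\xi_d$ has the law of $4Q_{m_d,r}/m_d$.

Hoeffding [10, Theorem 3] proved that a sum of independent Bernoulli variables is dominated in convex order by the binomial with the same number of trials and the same mean. Thus, for independent summands with $\sum_j\ell_j=m$,
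$$\sum_jQ_{\ell_j,r_j}\preceq Q_{m,r},\qquad r=\frac1m\sum_j\ell_jr_j .\tag{2}$$

The next lemma bounds what ratings reveal about one centered coin. It is proved in Appendix A.

**Lemma 5 (Posterior mean of a centered coin).** Let $\zeta$ equal $1-p$ with probability $p$ and $-p$ otherwise. Given $\zeta$, let $X_1,\dots,X_\ell$ be independent $\pm1$ variables with mean $\zeta$. For every $p\in[0,1]$ and $\ell\ge0$ there is $r\in[0,1]$ such that
$$\mathbb E[\zeta\mid X_1,\dots,X_\ell]\preceq Q_{\ell,r}.$$

*Proof of Proposition 2.* Choose a binary state attaining $W$, and let $p_d$ be its probability of rating $1$ for product $d$. Draw independent variables $\zeta_{d,j}$, for $1\le j\le m_d$, as in Lemma 5 with $p=p_d$. Nature plays the binary state with means
$$\theta_d=\frac1{m_d}\sum_{j=1}^{m_d}\zeta_{d,j}\in[-1,1].$$
The vector $2\theta$ has the law of the sampling error in the state attaining $W$. Therefore
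$$\mathbb Eh(\theta)=W/2.\tag{3}$$

Generate each rating of product $d$ in two steps. Draw an index $j$ uniformly from $\{1,\dots,m_d\}$, and then draw a $\pm1$ variable with mean $\zeta_{d,j}$. Given all the $\zeta$'s, these ratings are independent with mean $\theta_d$, as required.

Let $J$ be the collection of all drawn indices, and let $\hat\theta$ be the conditional mean of $\theta$ given $J$ and all the ratings. Every strategy satisfies
$$\mathbb E[\sigma(B)\cdot\theta]=\mathbb E[\sigma(B)\cdot\hat\theta]\le\mathbb Eh(\hat\theta).\tag{4}$$

Now condition on $J$, which is independent of the $\zeta$'s. Let $\ell_{d,j}$ be the number of ratings of product $d$ that used index $j$, so that $\sum_j\ell_{d,j}=m_d$. The blocks consisting of one $\zeta_{d,j}$ and its ratings are independent. Hence the coordinates of $\hat\theta$ are independent, and $m_d\hat\theta_d$ is a sum of independent posterior means of the kind in Lemma 5.

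By that lemma and (2), there are numbers $r_d$, depending on $J$, such that
$$4\hat\theta_d\preceq4Q_{m_d,r_d}/m_d\qquad\text{for all }d.$$
The right side is the sampling error of a binary state. By (1), $\mathbb E[h(\hat\theta)\mid J]\le W/4$.

Combining this with (3) and (4), every strategy has average regret at least $W/2-W/4$ under Nature's prior. Its worst-case regret is at least as large. ∎

### 4.3 Lower bound for black-box strategies

#### A set of hard menus

In this subsection all counts equal $m$. We use the normalized notation
$$\langle x,y\rangle=\frac1n\sum_dx_dy_d,\qquad\|x\|^2=\langle x,x\rangle,\qquad\bar x=\langle x,\mathbf 1\rangle,\qquad x^\circ=x-\bar x\mathbf 1 .$$
Fix $\eta\in(0,1/5)$ and put
$$M=\frac1{\eta+3\eta^2},\qquad\kappa=\frac1{\sqrt n+2M}.$$
Below, $o(1)$ refers to $n\to\infty$ with $\eta$ fixed. It is uniform in everything else, including $m$.

Identify a vector $z$ satisfying $\bar z=0$ with the weights $t=(\mathbf 1+\kappa z)/n$. Define
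$$P_0=\{z:\bar z=0,\ \|z\|\le1\},\qquad P_u=\operatorname{conv}\bigl(P_0\cup\{Mu^\circ\}\bigr)\quad\text{for }u\in\{-1,1\}^n .$$
The choice of $\kappa$ makes all weights nonnegative, so these are menus. The menu $P_0$ is a diversification constraint, since it caps $\sum_dt_d^2$. We call $Mu^\circ$ the *special option*.

The payoff of $z$ is $\bar\theta+\kappa\langle z,\theta\rangle$. We call $\langle z,\theta\rangle$ its *gain*. The best gain in $P_u$ is $\max(a,g)$, where
$$a=\|\theta^\circ\|,\qquad g=M\langle u^\circ,\theta\rangle .$$

The errors $\xi_d$ are independent, with second moments at most $1/m$ and fourth moments $O(1/m^2)$. In particular, for every fixed $e$ with $\|e\|\le1$,
$$\mathbb E\|\xi\|^2\le\frac1m,\qquad\mathbb E\langle e,\xi\rangle^2\le\frac1{mn}.\tag{5}$$
It follows that the estimate $\hat g=M\langle u^\circ,Y\rangle$ and the quantity $W$ for the menu $P_u$ satisfy
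$$\mathbb E|\hat g-g|\le\frac M{\sqrt{mn}},\qquad W\le\frac\kappa{\sqrt m}\Bigl(1+\frac M{\sqrt n}\Bigr).\tag{6}$$

#### A DM who knows the menu

**Lemma 6.** On every menu $P_u$,
$$\gamma^*\le\frac\kappa{\sqrt m}\Bigl(\frac1{\rho_m}+o(1)\Bigr).$$

*Proof.* We measure regret in gains, omitting the factor $\kappa$.

*One observation.* Here $Y^\circ\in P_0$, and its expected gain is $a^2$. Put $x(g)=1/\max(1,4g)$. Choose $Y^\circ$ with probability $x(\hat g)$, and otherwise choose the special option.

The function $x$ is $4$-Lipschitz, and the two gains differ by at most $M+1$. By (6), replacing $x(\hat g)$ with the constant $x=x(g)$ changes the expected gain by $o(1)$. After this replacement, the regret is
$$\max(a,g)-xa^2-(1-x)g\le\max\Bigl(\frac1{4x}-(1-x)g,\ xg\Bigr),$$
where we used $a-xa^2\le1/(4x)$. If $g\le1/4$, then $x=1$ and the right side is $1/4$. If $g>1/4$, then $x=1/(4g)$ and both entries equal $1/4$.

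*At least two observations.* We use the inequality
$$s-\frac{s^2}{\sqrt{s^2+V^2}}\le\varphi^{-5/2}V\qquad(s\in\mathbb R,\ V\ge0),\tag{7}$$
reading $0/0$ as $0$ here and below. It is immediate if $s\le0$ or $V=0$. Otherwise scale to $V=1$. The left side vanishes at $0$ and at infinity, and its only positive critical point solves $s^4+s^2=1$. There $s^2=1/\varphi$, and the value is $\varphi^{-1/2}-\varphi^{-3/2}=\varphi^{-5/2}$.

Write $\theta^\circ=ae$ with $\|e\|=1$ and $\bar e=0$. Put
$$U=\langle e,\xi\rangle,\qquad s=a+U,\qquad V=\sqrt{\|\xi^\circ\|^2-U^2},\qquad y=\|Y^\circ\|=\sqrt{s^2+V^2}.$$
The option $Y^\circ/y\in P_0$ has gain $A=as/y$, and $|A-s^2/y|\le|U|$. By (5) and (7),
$$\mathbb E(a-A)\le\varphi^{-5/2}\,\mathbb EV+2\,\mathbb E|U|\le\frac{\varphi^{-5/2}+o(1)}{\sqrt m}.\tag{8}$$

We next estimate $A$. Let $\hat V^2$ be the average of the products' unbiased sample variances, divided by $m$. Then $\|\xi\|^2-\hat V^2$ is an average of $n$ independent centered variables with second moments $O(1/m^2)$. Since $V^2=\|\xi\|^2-\bar\xi^2-U^2$, (5) gives
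$$\mathbb E|V^2-\hat V^2|=O\bigl(1/(m\sqrt n)\bigr).$$
Set $\hat s=\sqrt{(y^2-\hat V^2)^+}$ and $\hat A=\hat s^2/y$. Both $|s|$ and $\hat s$ are at most $y$, so
$$|A-\hat A|\le|U|+2\bigl||s|-\hat s\bigr|\le|U|+2\sqrt{|V^2-\hat V^2|}.$$
Hence $\mathbb E|A-\hat A|=o(1)/\sqrt m$.

Choose $Y^\circ/y$ if $\hat A\ge\hat g$, and otherwise choose the special option. As $A\le a$, the realized regret is at most
$$(a-A)+|A-\hat A|+|g-\hat g|.$$
Taking expectations and using (6) and (8) proves the lemma. ∎

#### A DM who must query the menu

**Lemma 7.** Let $\sigma$ be a black-box strategy making at most $\exp(\eta^4n/4)$ queries. For some $u$ and some oracle for $P_u$,
$$\gamma(\sigma)\ge\frac\kappa{\sqrt m}\bigl(1-4\eta-o(1)\bigr).$$

*Proof.* Draw $u$ uniformly from $\{-1,1\}^n$. Nature plays the binary state $\theta=\alpha u$, where $\alpha=\eta/\sqrt m$. Given $B$, the signs $u_d$ are independent, with means
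$$b_d=\tanh(mY_d\operatorname{artanh}\alpha).$$

The variable $m\|Y\|^2$ has mean at most $1+\eta^2$ and variance $O(1/n)$. With probability $1-o(1)$, therefore, $\sqrt m\,\|Y\|\le1+\eta$. On this event, the bounds $|\tanh x|\le|x|$ and $\operatorname{artanh}\alpha\le\alpha/(1-\alpha^2)$ give
$$\|b\|\le\frac{\eta(1+\eta)}{1-\eta^2}\le\eta+2\eta^2=\frac1M-\eta^2 .$$
For such $B$ and any fixed $e$ with $\|e\|=1$, Hoeffding's inequality yields
$$\mathbb P\bigl[M\langle u,e\rangle>1\mid B\bigr]\le\mathbb P\bigl[\langle u-b,e\rangle>\eta^2\mid B\bigr]\le\exp(-\eta^4n/2).\tag{9}$$

Run $\sigma$ on the data $B$ and the menu $P_0$, answering a query $w$ with $z=w^\circ/\|w^\circ\|$, or with $z=0$ if $w^\circ=0$. The queries in this run depend only on $B$ and the strategy's own randomness. They are therefore independent of $u$ given $B$.

An answer is also correct for $P_u$ unless $M\langle u,w^\circ\rangle>\|w^\circ\|$. Let $E$ be the event that every answer in the run is correct for $P_u$. By (9) and a union bound, $\mathbb P[E]=1-o(1)$.

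Give $P_u$ the oracle that returns the above answer whenever it is correct, and the special option otherwise. On $E$, the runs on $P_0$ and $P_u$ with the same randomness coincide. The output then belongs to $P_0$, so its gain is at most $\|\theta^\circ\|\le\alpha$. The special option has gain $M\alpha(1-\bar u^2)$.

Realized regret is never negative, and $\mathbb E\bar u^2=1/n$. The regret averaged over $u$ is thus at least
$$\kappa\alpha\Bigl((M-1)\mathbb P[E]-\frac Mn\Bigr)=\frac\kappa{\sqrt m}\Bigl(\frac1{1+3\eta}-\eta-o(1)\Bigr).$$
Some $u$ attains at least this average, and $1/(1+3\eta)\ge1-3\eta$. ∎

*Proof of Proposition 4.* Take $\eta$ small in terms of $\varepsilon$, put $c=\eta^4/4$, and take $n$ large. Comparing Lemma 7 with (6) gives the first inequality. Comparing it with Lemma 6 gives the second. Finally, $W>0$ on $P_u$, so $\gamma^*>0$ by Proposition 2. ∎

**Remark on other queries.** The proof also allows membership, separation and Euclidean projection queries. Let $z$ represent the projection of the query point onto the hyperplane $\sum_dt_d=1$. If $\|z\|\le1$, the two menus admit the same answer. If $\|z\|>1$ and $M\langle u,z\rangle\le\|z\|$, the half-space supporting $P_0$ at $z/\|z\|$ contains $P_u$, and again they admit the same answer. So (9) controls each of these queries too.

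### 4.4 Greedy is an optimal black-box strategy

*Proof of Theorem 1.* Propositions 2 and 3 give
$$W/4\le\gamma^*\le\gamma(\sigma_g)\le W,\tag{10}$$
which proves the first statement. The second follows from Proposition 4 with $m=1$ and a smaller $\varepsilon$. ∎

### 4.5 How much additional observations can hurt

Taking $P$ to be the simplex shows that greedy is minimax-rate optimal for every count vector in the model of [1]. The same bounds limit its nonmonotonicity on every menu.

**Corollary 8.** Fix a menu. Increasing any of the counts, and changing the number of rating levels between the same endpoints, multiplies greedy's worst-case regret by at most four.

*Proof.* By Proposition 3, $W$ does not depend on the number of levels. An average of $m+1$ ratings is the mean of its leave-one-out averages, so by Jensen's inequality it is dominated in convex order by an average of $m$ ratings. By (1), $W$ is nonincreasing in each count. Now apply the upper bound in (10) to the new instance and the lower bound to the old one. ∎

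## 5 Results: Many Observations per Product

The factor four is approached with one observation per product. We now show that greedy remains optimal when observations are plentiful.

**Theorem 9 (The large-sample threshold).** There is a universal constant $C$ such that every instance satisfies
$$\gamma(\sigma_g)\le\bigl(\varphi^{5/2}+C\Delta\bigr)\gamma^*,\qquad\Delta=\sum_dm_d^{-1/2}.$$
Conversely, for every $\varepsilon>0$, guaranteeing factor $\varphi^{5/2}-\varepsilon$ requires $e^{\Omega(n)}$ queries, however large the common count $m$ is.

*Proof.* The converse is part of Proposition 4. For the upper bound, let $\Gamma$ have independent coordinates $\Gamma_d\sim N(0,1/m_d)$, and put $\omega=\mathbb Eh(\Gamma)$.

*A comparison bound.* Let $\lambda_d=\max_{t\in P}t_d-\min_{t\in P}t_d$. Conditioning on $\Gamma_d$ and applying Jensen's inequality gives $\omega\ge\lambda_d/\sqrt{2\pi m_d}$. For any fixed $t^0\in P$, the function $h(x)-t^0\cdot x$ is $\lambda_d$-Lipschitz in coordinate $d$.

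Call two centered vectors with independent coordinates *close* if, for each $d$, their $d$-th coordinates are within Wasserstein-1 distance $4/m_d$. Coupling coordinate by coordinate shows that close vectors satisfy
$$|\mathbb Eh(X)-\mathbb Eh(X')|\le4\sum_d\frac{\lambda_d}{m_d}\le11\Delta\omega.\tag{11}$$

*Greedy's regret.* We use the following bound of Goldstein [7]. The average of $m$ i.i.d. centered variables, with variance $\tau^2>0$ and third absolute moment $\beta$, is within Wasserstein-1 distance $\beta/(\tau^2m)$ of $N(0,\tau^2/m)$. For centered ratings this is at most $2/m$, and $\tau\le1$.

Thus $\xi$ is close to a Gaussian vector whose coordinates are dominated in convex order by those of $\Gamma$. By (1) and (11),
$$\gamma(\sigma_g)\le W\le(1+11\Delta)\omega .$$

*The minimax regret.* Let Nature play a binary state with independent means, where
$$\frac{1+\theta_d}2\sim\mathrm{Beta}\Bigl(\frac{\varphi m_d}2,\frac{\varphi m_d}2\Bigr).$$
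The posterior mean of $\theta$ is $Y/(1+\varphi)=\varphi^{-2}Y$. Hence
$$\gamma^*\ge\mathbb Eh(\theta)-\varphi^{-2}\,\mathbb Eh(Y).$$

For $X=\sqrt{\varphi m_d}\,\theta_d$, integration by parts gives $\mathbb E[f'(X)-Xf(X)]=\mathbb E[\theta_d^2f'(X)]$. The solution of Stein's equation for a $1$-Lipschitz test function satisfies $|f'|\le1$ [5, Lemma 2.4]. So $X$ is within Wasserstein-1 distance $\mathbb E\theta_d^2\le1/m_d$ of a standard normal. It follows that $\theta_d$ is within $1/m_d$ of $\varphi^{-1/2}\Gamma_d$.

Given $\theta_d$, the error $\xi_d$ is within $2/m_d$ of $N(0,(1-\theta_d^2)/m_d)$. That normal law is within $\theta_d^2$ of $N(0,1/m_d)$. Adding the three errors and using $1+1/\varphi=\varphi$, we find that $Y$ is close to $\varphi^{1/2}\Gamma$. By (11),
$$\gamma^*\ge\bigl(\varphi^{-1/2}-\varphi^{-3/2}-22\Delta\bigr)\omega=\bigl(\varphi^{-5/2}-22\Delta\bigr)\omega .$$
This proves the claim for $\Delta\le1/100$. For larger $\Delta$, it follows from Theorem 1 after increasing $C$. ∎

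## 6 Conclusions

Optimizing once on the observed averages costs at most a factor of four in worst-case regret, whatever the menu, rating scale and counts. No black-box strategy improves this guarantee by a fixed amount without exponentially many queries. For large samples, the same holds with $\varphi^{5/2}$ in place of four. A better guarantee therefore requires knowledge of the particular menu.

Two constants remain undetermined. For a fixed common count $m\ge2$, the best efficient guarantee lies between $\varphi^{5/2}$ and $4$. For the unconstrained choice of one product, greedy's worst ratio is at most $4$, and the one-sided example of [1] shows that it is at least $2$.

## Appendix A. Proof of Lemma 5

### A.1 Reduction to finitely many inequalities

The cases $p\in\{0,1\}$ and $\ell=0$ are trivial. Otherwise put $\delta=1-2p$ and $v=p(1-p)=(1-\delta^2)/4$. Since $\zeta^2=\delta\zeta+v$, the moments $\mu_k=\mathbb E\zeta^k$ are $\mu_1=0$ and
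$$\mu_2=v,\quad\mu_3=v\delta,\quad\mu_4=v(1-3v),\quad\mu_5=v\delta(1-2v),\quad\mu_6=v(1-5v+5v^2).$$
We use the bounds $|\mu_5|\le|\mu_3|\le1/(6\sqrt3)<1/10$ and $\max(v^2,|\mu_5|,\mu_6)\le\mu_4\le1/12$. For $a,b>0$ we also have
$$v(a+b|\delta|)\le\tfrac14\bigl(a+b|\delta|-a\delta^2\bigr)\le\tfrac14\Bigl(a+\frac{b^2}{4a}\Bigr).\tag{12}$$

Let $N$ count the observations equal to $1$. The posterior mean is $Z=z_N$, where $z_0\le\dots\le z_\ell$ because the likelihood ratio is monotone. Hence
$$L(s):=\mathbb E(Z-s)^+=\max_{0\le k\le\ell+1}F_k(s),\qquad F_k(s):=\mathbb E\bigl[(\zeta-s)\mathbf 1_{N\ge k}\bigr].$$
If $F_k(s)<0$, then $z_k<s$, so smaller indices can be ignored. Each formula for $F_k$ below comes from expanding
$$\mathbb P[N\ge k\mid\zeta]=2^{-\ell}\sum_{j\ge k}\binom\ell j(1+\zeta)^j(1-\zeta)^{\ell-j}.$$

Both $Z$ and $Q=Q_{\ell,r}$ are centered. Thus $Z\preceq Q$ is equivalent to $L(s)\le\mathbb E(Q-s)^+$ for all $s$. It suffices to check this at the atoms of $Q$, since between atoms the left side is convex and the right side is linear. At the two extreme atoms, the condition says that $Z$ lies between them. At any atom we may equivalently compare $\mathbb E(s-Z)^+$ with $\mathbb E(s-Q)^+$.

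Changing the sign of $\delta$ changes the law of $Z$ to that of $-Z$. We may therefore assume $\delta\ge0$. When $r=1/2$, we may instead check only the atoms $s\ge0$, for both signs of $\delta$. Finally, $Z\preceq\zeta$ by Jensen's inequality, so
$$L(s)\le p(1-p-s)^+\le\tfrac14\bigl((1-s)^+\bigr)^2\qquad(s\ge0).\tag{13}$$

### A.2 One, two and three observations

**Case $\ell=1$.** Here $Z=\pm v$ and $Q_{1,1/2}=\pm1/4$, so $r=1/2$ works.

**Case $\ell=2$.** Assume $\delta\ge0$. Then
$$z_0=-\frac{v(2-\delta)}{1+v}\ge-\frac25,\qquad z_1=-\frac{v\delta}{1-v},\qquad z_2=\frac{v(2+\delta)}{1+v}\le\frac9{20}.$$
The last inequality is equivalent to $v(1.55+\delta)\le0.45$, which follows from (12).

Put $c=\min(-z_1,1/20)$ and $r=1/2+c$. The atoms of $Q$ are $-c$ and $-c\pm1/2$, and $Z$ lies between the extreme ones. At the middle atom,
$$L(-c)=\frac{v(2+\delta)+c(1+v)}4,\qquad\mathbb E(Q+c)^+=\frac{r^2}2\ge\frac18+\frac c2 .$$
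So it suffices to show that $v(2+\delta)-c(1-v)\le1/2$. If $c=-z_1$, the left side is $2v\le1/2$. If $c=1/20$, then by (12) it is at most $17/32-3/80<1/2$.

**Case $\ell=3$.** We have
$$8F_3(s)=v(4+3\delta-3v)-s(1+3v+v\delta),\qquad4F_2(s)=v(2+3v)-s(2-v\delta).$$
Also $\mathbb P[N\ge1]>3/4$, and $F_1(0)=v(4-3\delta-3v)/8<1/7$ by (12). Hence $F_1(s)<1/16$ for $s\ge0.15$, while $F_0(s)=-s$.

*Suppose $|\delta|\le1/5$.* Take $r=1/2$. Since $|Z|\le3/5<3/4$, we need only $L(1/4)\le1/16$. This follows from
$$8F_3(\tfrac14)\le\frac38+\frac{11|\delta|-7\delta^2}{16}\le0.495,\qquad4F_2(\tfrac14)\le\frac{11}{16}-\frac12+\frac1{40}<\frac14 .$$

*Suppose $\delta\ge1/5$*, so that $p\le0.4$ and $v\le0.24$. Take $r=17/30$. The atoms of $Q$ are $-0.85,\ -0.35,\ 0.15,\ 0.65$.

For the extreme atoms, note that $Z\ge-0.4$. Also $z_3<0.65$, because
$$8F_3(0.65)=v(2.05-3v)+2.35v\delta-0.65\le0.325+0.235-0.65<0 .$$
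At the atom $-0.35$,
$$\mathbb E(-0.35-Z)^+\le(1-p)(p-0.35)^+\le0.03<\tfrac12(1-r)^3=\mathbb E(-0.35-Q)^+ .$$
At the atom $0.15$ we have $\mathbb E(Q-0.15)^+=r^3/2>0.09$. The function $v(2.72+0.15\delta)$ decreases in $\delta$ on $[1/5,1]$, so
$$4F_2(0.15)\le v(2.72+0.15\delta)-0.3\le0.36 .$$
Using the tangent bound $\delta^3\ge\delta/3-2/27$, we also get
$$8F_3(0.15)\le0.55-0.5125\,\delta^2+0.7125(\delta-\delta^3)\le0.603+0.475\,\delta-0.5125\,\delta^2<0.72 .$$
Thus $L(0.15)\le0.09$, as needed.

### A.3 Four or more observations

Take $r=1/2$. By (13), atoms $s\ge1$ need no check. The table lists $\mathbb E(Q-s)^+$ at the remaining nonnegative atoms.

| $\ell$ | First atom | Value | Second atom | Value |
|---|---|---|---|---|
| 4 | $0$ | $3/16$ | $1/2$ | $1/32$ |
| 5 | $1/4$ | $7/64$ | $3/4$ | $1/64$ |
| 6 | $0$ | $15/64$ | $1/2$ | $1/16$ |
| 7 | $1/4$ | $19/128$ | $3/4$ | $9/256$ |

Bound (13) holds for every $\ell$ and lies below both values in the last row. Hence $Z\preceq Q_{7,1/2}\preceq Q_{\ell,1/2}$ for all $\ell\ge7$. It also settles the second atom for $\ell=5$ and $\ell=6$. Four inequalities remain.

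**Case $\ell=4$, $s=0$.** By (12),
$$16F_3(0)=v(8+12v+3\delta+6v\delta)\le v(11+4.5|\delta|)<3,$$
$$16F_4(0)=v(8-12v+7\delta-2v\delta)\le v(8+7|\delta|)<3 .$$
Changing the sign of $\delta$ gives $F_2(0)$ and $F_1(0)$, and $F_0(0)=0$.

**Case $\ell=4$, $s=1/2$.** We have
$$16F_4(\tfrac12)=v(4.5-10.5v)+v\delta(5-2v)-\tfrac12\le\tfrac{27}{56}<\tfrac12 .$$
Smaller indices can be ignored, because (12) gives
$$16F_3(\tfrac12)=v(6.5+7.5v+5\delta+6v\delta)-2.5\le v(8.5+6.5|\delta|)-2.5<0 .$$

**Case $\ell=5$, $s=1/4$.** The moment bounds and (12) give
$$128F_5(\tfrac14)=-1+10\mu_2+30\mu_3+35\mu_4+19\mu_5+4\mu_6\le-1+2.5+4.9+3.25<14,$$
$$64F_4(\tfrac14)=-3+v\bigl(27+25v-40v^2+\delta(22+36v)\bigr)\le-3+v(31+31|\delta|)<7,$$
$$64F_3(\tfrac14)=-8+60v+v\delta(7+6v)-40\mu_4+12\mu_6\le-7+60v-28v^2<7 .$$
For $k\le2$, the bound $\mathbb E\zeta^+\le1/4$ gives
$$64F_k(\tfrac14)\le16\,\mathbb P[N\le1]=3+10\mu_2-5\mu_4+2\mu_5\le5.5 .$$

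**Case $\ell=6$, $s=0$.** By Bayes' rule, $L(0)$ equals $v$ times the total variation distance between the two conditional laws of $N$. This settles the case $v\le15/64$.

If $v>15/64$, both values of $\zeta$ have absolute value at most $5/8$. Under each of them,
$$\mathbb P[N=3\mid\zeta]=20\Bigl(\frac{1-\zeta^2}4\Bigr)^3\ge20\Bigl(\frac{39}{256}\Bigr)^3>\frac1{16}.$$
The total variation distance is therefore at most $15/16$, and $L(0)\le15/64$. This completes the proof of Lemma 5. ∎
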